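# Minimal Shannon-Type Inequalities for $(n,n-1,n-1)$ Repair Dependencies: A Proof by Back Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Guo, Xie, and Yuan reduced the Shannon-type system of the $(n,n-1,n-1)$ repair dependencies to a system on closed sets. For every $n\ge2$, they proved that the reduced system is equivalent to the original one, full-dimensional, and irredundant, and that each of its inequalities defines a facet. Equivalence and irredundancy also follow from an earlier theorem of Thakor, Chan, and Grant. We give a short, self-contained proof of all four assertions. The reduced system is triangular: each inequality bounds the coordinate of one closed set in terms of coordinates of larger sets. Back substitution then produces a vector at which exactly one prescribed inequality is tight, without duality or signed measures. Equivalence takes one induction with the chain rule. The proof applies to any functional dependencies with nonempty determining sets on finitely many variables, when no further constraints are imposed.

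## I. Introduction

Many converse bounds in information theory are optimal values of linear programs whose unknowns are joint entropies [1]. For regenerating codes [2], this method led to the exact-repair rate region for the parameters $(4,3,3)$ [3]. The programs grow exponentially with the number of random variables, so it is useful to know exactly which constraints they need.

Jing, Guo, Xie, and Yuan [4] answered this question for the $(n,n-1,n-1)$ repair dependencies. Their equivalence proof passes through an intermediate system, three redundancy criteria, and two inductions. For irredundancy they apply Farkas' lemma and analyze the support of a hypothetical nonnegative combination with a family of test vectors. A separate interior point gives the dimension and the facets.

The closest earlier result is due to Thakor, Chan, and Grant [5, Theorem 1]; see also [6]. It treats arbitrary functional dependencies. Written in closed-set coordinates, its two types of inequalities are those of [4], so it already contains equivalence and irredundancy. Its irredundancy proof changes coordinates to the atoms of Yeung's $I$-measure [7] and uses a description of the atoms that must vanish. It then constructs a signed measure for each type of inequality and checks each construction against both types. Closed-set coordinates also appear in [8], [9]. The related facets of supermodular cones were determined for Boolean lattices in [10] and for distributive lattices in [11].

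Our contribution is a simpler proof of these known statements for functional dependencies. It has two parts.

1. We observe that the reduced system is triangular and solve it from the top down, leaving exactly one chosen inequality tight. This needs no change of coordinates and no formula for the solution. The resulting vector proves irredundancy, full dimensionality, and the facet property together.
2. We obtain equivalence from one chain-rule identity in one induction. The identity combines the reductions in [5, Propositions 3–5]. The induction also proves Yeung's theorem that elemental inequalities imply basic ones, so that theorem need not be assumed.

Section II states the initial system, and Section III contains the proofs. We close this section with notation.

Let $\mathcal N$ be a nonempty finite set. We consider real vectors $H=(H_A)_{A\subseteq\mathcal N}$ with $H_\emptyset=0$, which need not come from random variables. For arbitrary, possibly overlapping, sets $X,Y,Z\subseteq\mathcal N$, put

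$$
I(X;Y\mid Z)=H_{X\cup Z}+H_{Y\cup Z}-H_{X\cup Y\cup Z}-H_Z .
$$

This expression is symmetric in $X$ and $Y$. The inequalities $I(X;Y\mid Z)\ge0$ are the *basic inequalities*. They include monotonicity, since $I(X;X\mid Z)=H_{X\cup Z}-H_Z$. Every $H$ satisfies the chain-rule identity

$$
I(X;Y\mid A)+I(P;Y\mid A\cup X)=I(P;Y\mid A)+I(X;Y\mid A\cup P), \tag{1}
$$

because both sides expand to $I(X\cup P;Y\mid A)$.

## II. Problem formulation

Fix a family $\mathcal F$ of pairs $(U,V)$ of subsets of $\mathcal N$, each with $U\ne\emptyset$. Such a pair is a *functional dependency*: the variables indexed by $U$ determine those indexed by $V$.

In the $(n,n-1,n-1)$ exact-repair model with $n\ge2$, node $i$ stores $W_i$ and sends $S_{ij}$ to help repair node $j$. Place $W_i$ at position $(i,i)$ and $S_{ij}$ at position $(i,j)$ of an $n\times n$ array, and number the positions row by row. Thus $\mathcal N=\{1,\dots,n^2\}$. Let $D_k$ consist of the $k$th diagonal position, and let $R_k$ and $C_k$ consist of the off-diagonal positions in row $k$ and column $k$.

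A node determines its outgoing messages and is determined by its incoming messages. The *repair dependencies* are therefore

$$
\mathcal F=\{(D_k,R_k),\ (C_k,D_k):1\le k\le n\}. \tag{2}
$$

As in [4], file reconstruction, symmetry, and storage or bandwidth limits are not imposed. The arguments below hold for a general $\mathcal F$.

**System 1.** The constraints on $H$ are

$$
\begin{aligned}
&H_{\mathcal N}-H_{\mathcal N\setminus\{i\}}\ge0, && i\in\mathcal N,\\
&I(\{i\};\{j\}\mid A)\ge0, && i\ne j,\quad A\subseteq\mathcal N\setminus\{i,j\},\\
&H_{U\cup V}=H_U, && (U,V)\in\mathcal F.
\end{aligned}
$$

The first two lines are the *elemental inequalities*.

## III. The equivalent system on closed sets

We first define the reduced coordinates and inequalities. We then prove equivalence and, independently of it, irredundancy and full dimensionality.

### A. Closed sets and covers

**Definition III.1 (Closure).** A set $A\subseteq\mathcal N$ is *closed* if $U\subseteq A$ implies $V\subseteq A$ for every $(U,V)\in\mathcal F$. The *closure* $\overline A$ is the least closed set containing $A$. We write $\mathcal{CS}$ for the family of closed sets and $P\vee Q$ for $\overline{P\cup Q}$.

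To obtain $\overline A$, start from $A$ and repeatedly adjoin $V$ whenever $(U,V)\in\mathcal F$ and $U$ is present. This process stops at a closed set and stays inside every closed superset of $A$. Both $\mathcal N$ and $\emptyset$ are closed, the latter because every $U$ is nonempty.

A *reduced vector* is a real vector $g=(g_C)_{C\in\mathcal{CS}}$ with $g_\emptyset=0$. Reduced vectors form a space of dimension $|\mathcal{CS}|-1$. The *lift* of $g$ is given by $H_A=g_{\overline A}$.

**Property III.1 (Lifts).** For the lift of any reduced vector,

1. $I(X;Y\mid Z)=I(X;Y\mid\overline Z)$;
2. $I(X;Y\mid Z)=0$ if $X\subseteq\overline Z$ or $Y\subseteq\overline Z$.

*Proof.* For every $T$, the sets $T\cup Z$ and $T\cup\overline Z$ have the same closed supersets, and hence the same closure. This gives the first statement. In the second, the four terms cancel in pairs once $Z$ is replaced by $\overline Z$. ∎

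**Definition III.2 (Cover triples).** A *cover* of a closed set $A$ is a minimal closed proper superset of $A$. A *cover triple* $(A;P,Q)$ consists of a closed set $A$, its *base*, and covers $P,Q$ of $A$, where $P\ne Q$ unless $A$ has only one cover. The order of $P$ and $Q$ is ignored.

In [4], covers are introduced through the graph with edges $A\to\overline{A\cup\{i\}}$ for closed $A$ and $i\notin A$. An edge is called *inseparable* if it is the only directed path between its endpoints. Each cover $P$ of $A$ equals $\overline{A\cup\{i\}}$ for any $i\in P\setminus A$, and no path from $A$ to $P$ has an intermediate vertex. Any other edge can be replaced by a longer chain of covers. The inseparable edges from $A$ thus end exactly at its covers.

### B. Definition and equivalence of System 2

**System 2.** For every cover triple $(A;P,Q)$, the reduced vector $g$ satisfies

$$
g_A\le g_P+g_Q-g_{P\vee Q}. \tag{3}
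$$

When $P=Q$, this reads $g_A\le g_P$. For the dependencies (2), System 2 is therefore the final system of [4], called System 3 there. In terms of the lift, (3) says that $I(P;Q\mid A)\ge0$.

**Lemma III.1 (Covers suffice).** *If $g$ satisfies System 2, its lift satisfies every basic inequality.*

*Proof.* By Property III.1, it suffices to prove $I(X;Y\mid A)\ge0$ for closed $A$ and all $X,Y$. We use downward induction on $|A|$, so assume the claim for all larger closed sets. For all $X,Y$ and every cover $P$ of $A$,

$$
I(X;Y\mid A)\ge I(P;Y\mid A)\qquad\text{if } P\subseteq\overline{A\cup X}\ \text{ or }\ Y\subseteq\overline{A\cup X}. \tag{4}
$$

Indeed, the second term on the left of (1) vanishes by Property III.1. The second term on the right is $I(X;Y\mid P)$, which is nonnegative by induction.

If $X\subseteq A$ or $Y\subseteq A$, then $I(X;Y\mid A)=0$. This includes the starting case $A=\mathcal N$. Otherwise, choose covers $P\subseteq\overline{A\cup X}$ and $Q\subseteq\overline{A\cup Y}$ of $A$. Applying (4) to each argument in turn gives

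$$
I(X;Y\mid A)\ge I(P;Y\mid A)\ge I(P;Q\mid A).
$$

The last term is nonnegative by (3), unless $P=Q$ and $A$ has another cover $P'$. In that case, (4) with $X=Y=P$ and the cover $P'$ gives $I(P;P\mid A)\ge I(P';P\mid A)$, and (3) applies again. ∎

**Theorem III.1 (Equivalence).** *A vector $H$ satisfies System 1 if and only if it is the lift of a vector $g$ satisfying System 2. This $g$ is unique and is the restriction of $H$ to $\mathcal{CS}$.*

*Proof.* Suppose $g$ satisfies System 2. Its lift satisfies the elemental inequalities by Lemma III.1. It satisfies the dependencies because $\overline{U\cup V}=\overline U$ for $(U,V)\in\mathcal F$.

Conversely, suppose $H$ satisfies System 1. For the empty family of dependencies, every set is closed and System 2 consists exactly of the elemental inequalities. Lemma III.1 for that family shows that $H$ satisfies all basic inequalities.

If $(U,V)\in\mathcal F$ and $U\subseteq A$, then $H_{U\cup V}=H_U$ gives

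$$
0\le I(V;V\mid A)=H_{A\cup V}-H_A=-I(V;A\mid U)\le0 .
$$

Each step in the construction of a closure thus preserves $H$, so $H$ is the lift of its restriction $g$. This $g$ satisfies (3), since $I(P;Q\mid A)\ge0$ is a basic inequality. Uniqueness holds because a lift agrees with $g$ on closed sets. ∎

### C. Irredundancy and full dimensionality

The right side of (3) involves only proper supersets of the base. Hence, once all closed proper supersets of a closed set $B$ have been assigned values, every sufficiently low value of $g_B$ makes all inequalities with base $B$ strict. We say that such a choice *settles* $B$. No inequality has base $\mathcal N$, so any value settles $\mathcal N$.

**Lemma III.2 (Back substitution).** *For each cover triple $(A;P,Q)$, there is a reduced vector at which (3) is an equality for this triple and is strict for every other triple.*

*Proof.* Adding one constant to all coordinates changes both sides of (3) equally. We may therefore leave $g_\emptyset$ free and subtract it from every coordinate at the end.

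*Step 1.* Settle the closed proper supersets of $A$ in order of decreasing size.

*Step 2.* If $P\ne Q$, lower both $g_P$ and $g_Q$ by $t>0$. The inequalities from Step 1 stay strict, because a cover of $A$ can occur in them only as the base. The join of two distinct covers of $A$ is not a cover of $A$, so its value is unchanged. Thus the right side for $(A;P,Q)$ falls by $2t$, while every other right side with base $A$ falls by at most $t$. Take $t$ so large that the right side for $(A;P,Q)$ is strictly the smallest with base $A$. If $P=Q$, it is already the only one. In either case, set $g_A$ equal to it.

*Step 3.* Settle the remaining closed sets in order of decreasing size. This changes no earlier value. ∎

**Example III.1 (One tight inequality).** Take (2) with $n=3$. The covers of $\emptyset$ are the six off-diagonal singletons. Consider the triple $(\emptyset;\{2\},\{4\})$.

In Step 1 we may take $g_C=-2^{-|C|}$ for nonempty closed $C$; geometric weights of this kind appear in [12, Lemma 2.5] and [4]. The chosen right side is then $-3/4$. It is not the smallest, since the covers $\{2\},\{8\}$ have join $\{2,4,5,6,8\}$ and give $-31/32$.

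Step 2 with $t=1/2$ lowers the chosen right side to $-7/4$, while all others with base $\emptyset$ exceed $-3/2$. Step 3 is empty. After normalization,

$$
g_{\{2\}}=g_{\{4\}}=\tfrac34,\qquad g_C=\tfrac74-2^{-|C|}\quad\text{for all other nonempty closed } C .
$$

The only tight inequality is $g_{\{2\}}+g_{\{4\}}\ge g_{\{2,4\}}$.

**Theorem III.2 (Irredundancy, dimension, and facets).** *No inequality of System 2 is implied by the others. The feasible cone has dimension $|\mathcal{CS}|-1$, so no nonzero linear form in the reduced coordinates vanishes on it, and no inequality of System 2 is an implicit equality. Each cover triple defines a facet, and distinct triples define distinct facets.*

*Proof.* At least one cover triple exists, because $\emptyset$ is closed and differs from $\mathcal N$. Fix any triple $(A;P,Q)$ and put

$$
r(g)=g_P+g_Q-g_{P\vee Q}-g_A .
$$

This linear form is nonzero, since the coefficient of $g_P$ is $1$.

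Let $g^*$ be the vector from Lemma III.2. On a small open ball centered at $g^*$, all other inequalities remain strict. The feasible part of this ball is therefore exactly the half-ball $r\ge0$.

Points of the ball with $r<0$ show that the inequality is not implied by the others. Points with $r>0$ form a nonempty open feasible set, which gives full dimension. Points with $r=0$ form a feasible, relatively open subset of a hyperplane, so the inequality defines a facet. This facet contains $g^*$, which lies on the facet of no other triple. ∎

**Corollary III.1 (Exact repair).** *For every $n\ge2$ and the repair dependencies (2), System 2 is equivalent to System 1 under lifting. In the nonempty closed-set coordinates it is full-dimensional and irredundant, it has no implicit equalities, and each of its inequalities defines a facet.*

*Proof.* The sets $D_k$ and $C_k$ are nonempty when $n\ge2$, so Theorems III.1 and III.2 apply. ∎

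This is the main result of [4], stated there as Corollary III.2, Theorem III.3, and Corollary III.3. A later version of [4] also treats a model containing only the repair messages. Our two theorems cover it for $n\ge2$: take $\mathcal N$ to be the off-diagonal positions and $\mathcal F=\{(C_k,R_k):1\le k\le n\}$.

Table I lists what each of the three proofs uses.

**Table I. Ingredients of the proofs**

| Assertion | Jing et al. [4] | Thakor et al. [5] | This paper |
|---|---|---|---|
| Equivalence | Yeung's theorem, an intermediate system, three criteria, two inductions | Yeung's theorem and three reduction rules | Identity (1) and one induction |
| Irredundancy | Farkas' lemma, support analysis, test vectors | $I$-measure, vanishing atoms, two signed measures each checked against both types | Back substitution |
| Dimension and facets | A separate interior point and interpolation | Not stated | The same vector |

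## IV. Conclusion

For the $(n,n-1,n-1)$ repair dependencies with $n\ge2$, the facet description of the Shannon-type cone follows from two downward passes through the closed sets. The first derives every basic inequality from the cover inequalities. The second assigns coordinates so that one chosen cover inequality is tight and all others are strict. Neither pass uses the rows and columns of the repair array, and both apply to any functional dependencies with nonempty determining sets on finitely many variables.

The array structure does matter for listing and counting the covers. Those results of [4] are separate from the theorem proved here, and we neither use nor reprove them.
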